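# A Universal Deviation Law Measures the VC-dimension of Deep Piecewise Polynomial Networks on Binary Inputs, at Almost All Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vapnik, Levin and Le Cun proposed to measure the VC-dimension $h$ of a machine from the largest difference $\xi_l$ between its error rates on two samples of size $l$. Their hypothesis was that $E\xi_l$ is a universal function of $l/h$. We prove an asymptotic form of it for fully connected networks on binary inputs, with piecewise polynomial rectifiers or sigmoids and with depth a fixed power of the width $K$. The input dimension lies between $\log^2K$ and the smaller of width and depth. It must be comparable to the latter unless the activation is piecewise linear.

For all widths outside a set of logarithmic density zero, $E\xi_l$ is within a factor $1\pm\varepsilon$ of a parameter-free function of $l/h$, given by Shannon's distortion-rate curve. This holds for all $l$, all labeling rules, and all input distributions whose atoms are below a fixed inverse polynomial. One exact maximization on a large enough sample therefore determines $h$. The proof does not compute $h$, whose order of magnitude is unknown for activations of degree two or more. It shows instead that $h$ is asymptotic to the logarithm of the number of functions that the network realizes.

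## 1 Introduction.

The VC-dimension controls the difference between the training error and the test error of a learning machine, but it can rarely be calculated. Vapnik, Levin and Le Cun (1994) suggested measuring it. Draw two independent samples of $l$ labeled examples from a distribution $P(x,\omega)$. Let $\nu_1(f)$ and $\nu_2(f)$ be the error frequencies of a function $f$ on them, and let

$$\xi_l=\sup_f\,(\nu_1(f)-\nu_2(f)),$$

where $f$ ranges over the functions of the machine. This quantity is found by reversing the labels of one sample and minimizing the training error. They conjectured that

$$E\xi_l\approx\Phi(l/h) \tag{1}$$

for a single function $\Phi$, whatever the task and the machine. Here $h$ is an effective VC-dimension, which they allowed to depend on the input distribution. They fitted a two-parameter formula for $\Phi$ to experiments with linear classifiers, and left multilayer networks open.

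A law such as (1) is most useful when $h$ is unknown, and deep networks are such a case. Consider $L$ layers of $K$ units, with $W$ parameters and a piecewise polynomial activation. When $L$ is a power of $K$, the methods of (Bartlett, Maiorov and Meir, 1998) and (Bartlett et al., 2019) give

$$c\,WL\log K\le h\le C\,WL\min(K,L).$$

For piecewise linear activations the lower bound has the right order, but the constant is undetermined. For pieces of higher degree, the gap is a power of $K$.

Less is known about the deviation. It is always $O(\sqrt{h/l})$ (see Talagrand, 1994), and this order is attained by some distribution. Memorization theorems (Vardi, Yehudai and Shamir, 2022; Yang and Yang, 2026) give the sample size up to which a ReLU network fits arbitrary labels, within constant or logarithmic factors. McDonald, Shalizi and Schervish (2011) study the fitted value of $h$, taking the form of $\Phi$ as given. Replica calculations predict random-label curves for some shallow machines (Abbara et al., 2020), including Shannon's curve for certain tree networks (Mimura and Okada, 2006).

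This paper proves (1) for the deep networks specified in section 2, at almost all sizes, with $h$ the ordinary VC-dimension. Logarithms are to base 2 unless written $\ln$. Put

$$I(t)=\tfrac{1+t}{2}\log(1+t)+\tfrac{1-t}{2}\log(1-t),\qquad 0\le t\le1 .$$

The function in the law is

$$\Phi(\tau)=\begin{cases}1&\text{if }\tau\le 1/2,\\ I^{-1}\!\left(\frac1{2\tau}\right)&\text{otherwise.}\end{cases} \tag{2}$$

Thus $(1-\Phi)/2$ is the least distortion with which fair random bits can be encoded at rate $h/2l$ (Shannon, 1959). Like the empirical formula of 1994, $\Phi$ leaves the value 1 at $\tau=1/2$. Unlike that formula, it decays as $\sqrt{(\ln2)/\tau}$, with no factor that grows with $\tau$. Linear classifiers do not obey (2): for random labels on points in general position, their deviation tends to 1 up to $\tau=1$ (Cover, 1965).

The central step compares $h$ with the logarithm $H$ of the number of functions that the network realizes, the cardinal capacity of (Baldi and Vershynin, 2019). Always $h\le H$, but for a general class on $d$ input bits the ratio can be of order $d$. For Boolean circuits, such quantities are compared by counting the circuits and then matching the count with a construction (Lupanov, 1958). No sharp count is available here. We show instead that a slightly larger network can inspect a copy of the given one, and can turn almost all of its information into shattered points, however much information there is.

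Section 2 states the assumptions and bounds $E\xi_l$ from above. Section 3 introduces activation patterns and compares networks of neighboring sizes. Section 4 gives the law, and section 5 the resulting measurement. The proofs are in the appendices.

## 2 The Networks and their Maximum Deviation.

Write $\theta(u)=1$ for $u>0$ and $\theta(u)=0$ otherwise. A network has inputs in $\{0,1\}^d$ and $L$ fully connected hidden layers of $K$ units. Each hidden unit applies an activation $\psi$ to an affine function of the preceding layer. The output unit applies $\theta$ to an affine function of the last hidden layer. Weights and biases are arbitrary real numbers, and there are $W\sim K^2L$ of them.

The following assumptions hold throughout.

* **Activation.** The function $\psi$ is continuous and piecewise polynomial, with breakpoints $0=b_1<\dots<b_p$ and degree at most $D$. It vanishes on $(-\infty,0]$ and has finitely many zeros in $(0,\infty)$.
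* **Depth.** $L=\lceil K^\gamma\rceil$ for a fixed $\gamma>0$.
* **Input dimension.** $d=d(K)$ is nondecreasing, and $\log^2K\le d\le\min(K,L)$ for large $K$. If $\psi$ is not piecewise linear, then also $d\ge c_0\min(K,L)$ for a fixed $c_0>0$.

Shifting the argument or the value of $\psi$ does not change the class of functions. The assumptions therefore cover the ReLU and its integer powers, hard-swish, hard-tanh, and spline sigmoids that saturate exactly.

Let $F_K$ be the class of functions realized at width $K$. Let $h_K$ be its VC-dimension and $H_K=\log|F_K|$. For large $K$ both are nondecreasing, since an extra first layer can copy the input bits.

**Definition.** A distribution $P(x,\omega)$ is *diffuse* at width $K$ if no input $x$ has probability greater than $K^{-30}L^{-4}$. No condition is placed on $P(\omega|x)$.

The uniform distribution on any set of at least $K^{30}L^4$ inputs is diffuse. The exponents have not been optimized.

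Put $\phi(u)=I^{-1}(\min(u,1))$, so that $\Phi(l/h)=\phi(h/2l)$. The function $\phi$ is concave and nondecreasing, and $I(t)/t^2$ increases continuously from $1/(2\ln2)$ to 1. Hence

$$\phi(cu)\ge c\,\phi(u)\quad(0\le c\le1),\qquad \phi(u)\ge\min(1,\sqrt u). \tag{3}$$

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and let

$$\mathcal R_n=E\max_f\frac1n\sum_{i=1}^n\sigma_i(-1)^{f(x_i)}.$$

As in (Bartlett and Mendelson, 2002),

$$|E\xi_l-\mathcal R_{n}|\le n^{-1/2},\qquad n=2l. \tag{4}$$

Indeed, by exchangeability, $E\xi_l$ is the expected maximum of $n^{-1}\sum_i\sigma_i'(-1)^{\omega_i+f(x_i)}$, where $\sigma'$ is a uniform balanced sign vector. We can obtain $\sigma'$ from $\sigma$ by changing $|\sum\sigma_i|/2$ signs, and each change moves the maximum by at most $2/n$. The labels are then absorbed into $\sigma$.

Jensen's inequality gives $s\,n\mathcal R_n\le H_K\ln2+n\ln\cosh s$ for every $s>0$. Optimizing over $s$ yields $I(\mathcal R_n)\le H_K/n$. Together with (3), (4) and $\xi_l\le1$, this shows that for every distribution and every $l$,

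$$E\xi_l\le(1+H_K^{-1/2})\,\Phi(l/H_K). \tag{5}$$

Finally, $E\xi_l$ is nonincreasing in $l$. The reason is that $\nu_1-\nu_2$ is the average of the $l$ differences obtained by deleting the $i$-th example from both samples.

## 3 Activation Patterns and Capacity.

**Definition.** Fix the parameters $\alpha$ of the network. The *pattern* of an input is the list of bits $\theta(u-b_q)$, where $u$ runs over the total inputs of all units, including the output unit, and $1\le q\le p$. The *record* of $\alpha$ is the list of the patterns of all $2^d$ inputs. Let $G$ be the logarithm of the number of different records at width $K$.

A record determines the function computed. The argument needs only crude estimates of $G$.

**Lemma 1.** *There are constants $c,C>0$ such that, for large $K$,*

$$c\,WL\log K\le H_K\le G\le C\,WLd. \tag{6}$$

In particular, a loss of $O(WL)$ bits is negligible. The first theorem says that almost all the information in a record is visible on very few inputs.

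**Theorem 1.** *For every $\delta>0$ and all large $K$, there are $m=\lceil W/\delta\rceil$ inputs whose patterns jointly take at least $2^{(1-2\delta)G}$ values as $\alpha$ varies.*

These inputs occupy only $O(WL)$ bits, so a slightly larger network can store them. It can feed one of them to a copy of the smaller network, read a block of units in one layer, and output a hash of the bits found. There are only $O(WL)$ such readings, so the average reading carries many bits. Hashing converts almost all of these bits into freely chosen labels. This leads to the following comparison.

**Theorem 2.** *Let $1<\lambda\le2$ and $\varepsilon>0$. For all large $K$ and every $K'$ with $\lambda K\le K'\le3K$,*

$$h_{K'}\ge(1-\varepsilon)H_K. \tag{7}$$

*Moreover, for every distribution diffuse at width $K'$ and every $l\ge1$, the deviation of $F_{K'}$ satisfies*

$$E\xi_l\ge(1-\varepsilon)\,\Phi(l/H_K). \tag{8}$$

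## 4 The Deviation Law.

Bounds (5) and (8) have the same form. They meet whenever the capacity does not jump between neighboring widths, and polynomial growth makes such jumps rare. A set $S$ of integers has *logarithmic density zero* if $\sum_{K\in S,\,K\le N}1/K=o(\ln N)$.

**Theorem 3.** *Under the assumptions of section 2, let $\varepsilon>0$ and let $\xi_l$ be the deviation of $F_K$.*

*(i) Fix $1<\lambda\le2$. For every sufficiently large $K$, every diffuse distribution and every $l\ge1$,*

$$(1-\varepsilon)\,\Phi\big(l/h_{\lfloor K/\lambda\rfloor}\big)\le E\xi_l\le(1+\varepsilon)\,\Phi\big(l/h_{\lceil\lambda K\rceil}\big).$$

*(ii) For all $K$ outside a set of logarithmic density zero,*

$$h_K\le H_K\le(1+\varepsilon)h_K, \tag{9}$$

*and, for every diffuse distribution and every $l\ge1$,*

$$\left|\frac{E\xi_l}{\Phi(l/h_K)}-1\right|\le\varepsilon. \tag{10}$$

*If $\psi$ is piecewise linear, the exceptional set has ordinary density zero.*

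The activation and the architecture enter (10) only through $h_K$. The task and the diffuse input distribution do not enter at all. The error is relative, so (10) remains informative however large $l/h_K$ is.

## 5 Measuring the VC-Dimension of a Network

Since (2) has no free parameter, no calibration on a known machine is needed. Draw $2l$ examples, reverse the first $l$ labels, and let $\nu_{\min}$ be the least error frequency that the network can attain on the whole set. Then $\xi_l=1-2\nu_{\min}$. This is nonnegative because $F_K$ is closed under complements. Define

$$\hat h=2l\,I(\xi_l).$$

**Corollary.** *Let $\varepsilon>0$. For all $K$ outside a set of logarithmic density zero, every diffuse distribution and every $l\ge1$,*

$$P\left\{\left|\frac{\hat h}{\min(h_K,2l)}-1\right|>\varepsilon\right\}<\varepsilon .$$

*Proof.* Apply (10) with a much smaller tolerance. If $2l\le h_K$, then $\xi_l\le1$ has expectation close to 1, and Markov's inequality applies. Otherwise, changing one example moves $\xi_l$ by at most $1/l$. By the Efron–Stein inequality and (3), its standard deviation is $O(l^{-1/2})=O(h_K^{-1/2})\Phi(l/h_K)$.

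In both cases $\xi_l/\Phi(l/h_K)$ is close to 1 with high probability. Applying $I$ preserves this relative closeness, since $I(t)/t^2$ is positive and uniformly continuous on $[0,1]$. ∎

The measured value also gives a confidence interval. At the widths where (9) holds, Chernoff's bound and a union bound show that, with probability at least $1-\eta$, every function in $F_K$ satisfies

$$\mathrm{kl}(\text{training error}\,\|\,\text{true error})\le\frac{(1+\varepsilon)h_K\ln2+\ln(2/\eta)}{l}.$$

Here kl is the binary relative entropy in nats. This interval holds for every distribution and has no factor $\ln(l/h)$.

## 6 Conclusion

For the networks considered, and at almost all sizes, three notions of capacity agree asymptotically: the VC-dimension, the logarithm of the number of functions, and the value returned by the two-sample experiment. They agree even where none of them can at present be calculated.

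The result has limits. It concerns exact minimization of the training error. A local search gives only a lower bound on $\xi_l$, so the question of the capacity reached by gradient descent, also raised in (Vapnik, Levin and Le Cun, 1994), is not answered here. The proof uses weights of high precision, and its error terms decay slowly. It does not cover real inputs or the logistic sigmoid. We do not know whether exceptional widths actually occur.

## 7 Appendix 1. Proof of Theorem 1.

We use Warren's bound in the form given in (Bartlett et al., 2019, Lemma 17). If $s\ge W$ polynomials $p_1,\dots,p_s$ in $W$ variables have degree at most $\Delta$, the vector $(\theta(p_1),\dots,\theta(p_s))$ takes at most $2(2es\Delta/W)^W$ values. Repeating each polynomial $W$ times gives, for every $s\ge1$, the bound

$$2(2es\Delta)^W. \tag{11}$$

A pattern $\pi$ has $U=p(KL+1)$ bits and selects a piece of $\psi$ at each hidden unit. Run the network on an input $x$ using these pieces. The quantities $u-b_q$ become $U$ polynomials in $\alpha$, which we call the polynomials of $(x,\pi)$. Their degree is at most $\Delta=(D+1)^L$, and at most $\Delta=L+1$ if $D=1$. By induction on the layers, $x$ has pattern $\pi$ under $\alpha$ exactly when these polynomials have the signs prescribed by $\pi$.

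*The upper bound in Lemma 1.* Applying (11) to the polynomials of all pairs $(x,\pi)$ gives $G=O(WLK)$.

Alternatively, reveal the record one layer at a time. Given the earlier layers, the next is determined by the signs of at most $2^dKp$ polynomials. Hence $G=O(WL(d+\log(K\Delta)))$.

If $D=1$, this is $O(WLd)$. Otherwise the two estimates give $O(WL\min(K,L))$, which is $O(WLd)$ by assumption. The lower bound in Lemma 1 is proved independently in Appendix 2.

*Proof of the theorem.* We describe a record by a variant of the halving algorithm (see Littlestone, 1988). Put $\eta=\delta G/W$. Initially all $2^G$ records are candidates. Call a pattern *common at $x$* if at least a fraction $2^{-\eta}$ of the current candidates assign it to $x$. At most $2^\eta$ patterns are common at each input.

If the record being described has an uncommon pattern at some input, write down that input and that pattern. Keep only the candidates that agree with them, and repeat. Each step divides the number of candidates by more than $2^\eta$, so the process stops after at most $G/\eta\le m$ steps.

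Let $V^*$ be the largest number of joint patterns on $m$ inputs. There are at most $(m+1)2^{dm}V^*$ transcripts.

A transcript determines the final candidates, and hence the common patterns. Every record that ends with this transcript has a common pattern at every input. It is therefore determined by the signs of the polynomials of the pairs $(x,\pi)$ with $\pi$ common at $x$. There are at most $2^{d+\eta}U$ such polynomials. By (11), the logarithm of the number of these records is at most $W\eta+O(WL)$. Thus

$$G\le\log(m+1)+dm+\log V^*+\delta G+O(WL).$$

For fixed $\delta$ we have $dm=O(WL)$, and $WL=o(G)$ by Lemma 1. So $\log V^*\ge(1-2\delta)G$ for large $K$. ∎

## 8 Appendix 2. A Network that Inspects a Smaller One.

### 8.1 Gates and tables

A *gate* applies $\theta(u)$ or $u_+=\max(u,0)$ to an affine function of the preceding layer. On any finite set of arguments, a gate is exactly a linear combination of a bounded number of $\psi$-units.

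To see this, note that just to the right of 0, $\psi$ is a polynomial with zero constant term and a nonzero coefficient of some degree $a\ge1$. For small $\kappa>0$, a combination of $\psi(\kappa u),\dots,\psi(D\kappa u)$ equals $u_+^a$ on any given bounded range. Now let $\kappa'>0$ be smaller than every positive argument. The functions $(u-i\kappa'/a)_+^a$, $0\le i\le a$, vanish for $u\le0$. For $u\ge\kappa'$ they span all polynomials of degree at most $a$, including $1$ and $u$.

The input set is finite, so we may use gates freely, at a cost in width that depends only on $\psi$. We also use three simple facts.

* A bit $b$ that is affine in the preceding layer can be carried by one unit, as $\psi(cb)/\psi(c)$ with $\psi(c)\ne0$.
* A Boolean circuit of size $(\log K)^{O(1)}$, called *small*, needs polylogarithmic width and depth.
* The parity of a nonnegative integer of size $O(K)$ needs $O(\log K)$ layers of two gates, which subtract decreasing powers of two.

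Tables are stored by the bit extraction technique of (Bartlett, Maiorov and Meir, 1998; Bartlett et al., 2019). Put $s=\lfloor\frac12\log K\rfloor$.

**Lemma 2.** *There is $c>0$ with the following property for large $K$. Let $T\le L$, and let $w\le Ts$ be a positive multiple of $s$. Any table of $w$-bit words, of total size at most $cK^2T^2s$ bits, can be read from a binary address in depth $2T+(\log K)^{O(1)}$ and width $\max(K/2,w)+O(\sqrt K)$.*

*Proof.* Pack $\lfloor Ts/w\rfloor$ words into each of the integers $N_{t,a,a'}\in[0,2^{Ts})$, where $t\le T$ and $a,a'\le c'K$. A small circuit converts the address into $(t,a,a')$ and the position of the word within its integer. These bits are carried along.

For $t_0=1,\dots,T$, one layer contains the gates

$$\Big(\sum_iN_{t_0,i,i'}\,\mathbf 1[a=i]-2^{Ts}\,\mathrm{dist}\big((t,a'),(t_0,i')\big)\Big)_+,\qquad i'\le c'K.$$

Here dist is the Hamming distance between binary codes, which is affine in the address bits. The indicators $\mathbf 1[a=i]$ are gates of the preceding layer. Only the addressed gate can be nonzero, so an accumulator collects $N_{t,a,a'}$. For small $c'$ this phase uses at most $K/2$ units.

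Each of the next $T$ layers finds the leading base-$2^s$ digit of the current remainder, using $2^s-1$ threshold gates. One more gate carries the remainder. The bits of the digit and the new remainder are affine in these gates. A further $s$ gates pass the bits on if the digit belongs to the requested word. The bits passed are added into a register of $w$ single units. ∎

*The lower bound in Lemma 1.* Take $w=s$ and $T=\lfloor L/3\rfloor$. Since $d\ge\log^2K$, the input has room to address a word and a bit within it. Different tables then give different functions in $F_K$, so $H_K\ge c\,WL\log K$.

### 8.2 Probes

Fix $m=O(W)$ inputs of the network of width $K$, and an integer $B$. Divide each layer into $B$ blocks of at most $k=\lceil K/B\rceil$ units, counting the output unit as layer $L+1$.

A *probe* specifies one of the $m$ inputs, a layer, a block and a breakpoint $b_q$. Its *answer* is the string of bits $\theta(u-b_q)$ for the units of that block on that input, padded with zeros to length $k$. Number the probes lexicographically from 1 to

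$$M=m(L+1)Bp=O(WL).$$

Each $\alpha$ gives a list of answers $v=(v_1,\dots,v_M)$, and this list determines the patterns of the $m$ inputs.

Answers will be hashed by the construction of (Alon et al., 1992). A *key* is a pair $z=(\zeta,\zeta')$ of elements of the field with $2^{\lceil3\log K\rceil}$ elements, written as bit vectors. For $y\in\{0,1\}^k$ put

$$\chi_z(y)=\Big\langle\sum_{i=1}^ky_i\zeta^{i-1},\ \zeta'\Big\rangle\bmod2 .$$

A nonzero polynomial of degree less than $k$ has fewer than $k$ roots. Hence, for $y\ne y'$ and a uniform key,

$$0\le E(-1)^{\chi_z(y)+\chi_z(y')}\le K^{-2}. \tag{12}$$

Call a map on the inputs of $F_{K'}$ *simple* if it begins with $O(\log K)$ parities of input bits and continues with a bounded number of stages. Each stage is either a small circuit or a look-up in a table of $O(WL/\sqrt{\log K})$ words of $O(\log K)$ bits.

**Lemma 3.** *Let $B$ be a large enough constant, depending on $\psi$ and $\lambda$. Let $K$ be large and $\lambda K\le K'\le3K$. Suppose a simple map assigns to each input $x$ a probe $j(x)$, a key $z(x)$ and a bit $b(x)$. Then for every $\alpha$, with answers $v$, the function*

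$$x\mapsto\chi_{z(x)}(v_{j(x)})\oplus b(x)$$

*belongs to $F_{K'}$.*

*Proof.* First evaluate the simple map. Then fetch the input named by the probe, from a table of $md=O(WL)$ bits. All these tables have $o(WL\log K)$ bits, and their words have length $O(L)$. By Lemma 2, this takes depth $o(L)$ and width at most $K+O(\sqrt K)$. The components of the probe, the key and the bit $b$ are carried onward.

The next $L+1$ layers contain a copy of the network $\alpha$, fed with the fetched input. Its output unit is replaced by a $\psi$-unit. In the layer preceding layer $t$ of the copy, gates $e_{t,a,q}$ indicate that the probe names layer $t$, block $a$ and breakpoint $b_q$. Each unit in block $a$ of layer $t$ receives the additional input

$$-\sum_q(b_q+\kappa)\,e_{t,a,q}-\Gamma\sum_{a'\ne a}\sum_qe_{t,a',q}.$$

Layers before the probed one are unaffected. In the probed layer, a large $\Gamma$ makes every other block output zero. A unit of the chosen block outputs $\psi(u-b_q-\kappa)$. Only finitely many values $u$ occur, and $\psi$ has finitely many positive zeros. We can therefore choose a small $\kappa>0$ so that this output is nonzero exactly when $u>b_q$.

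Let $y_{t,i}$ be the sum, over the blocks of layer $t$, of the output of the $i$-th unit. Let $g_t$ be the Hamming distance between the codes of $t$ and of the probed layer. For each $i\le k$, the following layer computes

$$\theta(y_{t,i}-\Gamma'g_t)+\theta(-y_{t,i}-\Gamma'g_t).$$

For large $\Gamma'$, this is the $i$-th bit of the answer if $t$ is the probed layer, and zero otherwise. These values are added into a register of $k$ bits. The extra width is at most $C_\psi k+O(\log K)$, which is less than $(\lambda-1)K$ when $B$ is large.

Finally, $\chi_z(v_j)$ is the parity of $k$ terms, each computed by a small circuit from $z$ and one bit of $v_j$. Evaluate $K/(\log K)^{O(1)}$ terms at a time, accumulate their sum, add $b$, and take the parity. This needs polylogarithmic depth.

The total depth is $L+o(L)$, which is less than the depth of $F_{K'}$. The remaining layers carry the result. ∎

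## 9 Appendix 3. Proof of Theorem 2.

Fix $0<\delta<1/20$. Constants in estimates as $K\to\infty$ may depend on $\delta$. Choose $m$ inputs by Theorem 1 and $B$ by Lemma 3. Let $V$ be the set of possible lists of answers, so that $(1-2\delta)G\le\log|V|\le G$.

### 9.1 A regular tree of answers

We prune $V$ by a standard dyadic pigeonhole argument. Group the prefixes of length $M-1$ according to $r=\lfloor\log(\text{number of continuations})\rfloor$. Since $\sum_{r\ge0}(r+2)^{-2}<1$, some group accounts for at least $|V|/(r+2)^2$ lists. That group contains at least $|V|/(2^{r+1}(r+2)^2)$ prefixes. Keep it, put $r_M=r$, and repeat the step on its set of prefixes.

This gives integers $0\le r_j\le k$ and a nonempty tree whose paths belong to $V$. In the tree, every prefix of length $j-1$ has at least $2^{r_j}$ continuations. Thus $R=\sum_jr_j$ is at most $G$. By concavity of the logarithm,

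$$\log|V|\le R+M+2M\log(2+G/M).$$

Since $M=o(G)$, for large $K$ we have

$$R\ge(1-3\delta)G. \tag{13}$$

Put $\rho=\lfloor\delta G/M\rfloor$. By Lemma 1,

$$\rho\ge c\,G/(WL)\ge c'\log K. \tag{14}$$

### 9.2 The VC-dimension

Assign $n_j=\lfloor(1-2\delta)(r_j-\rho)_+\rfloor$ points to probe $j$. Their total number $n$ satisfies

$$G\ge n\ge(1-2\delta)(R-\delta G)-M\ge(1-7\delta)G .$$

Point $a$ has its probe $j_a$ and receives an independent uniform key $z_a$. We first fit most labelings with few errors, and then all labelings exactly.

Fix $y\in\{0,1\}^n$ and descend the tree. At probe $j$, let $S$ be the set of continuations of the current prefix. Take the points of this probe in turn. If at least a fraction $(1-\delta)/2$ of the strings $v_j\in S$ satisfy $\chi_{z_a}(v_j)=y_a$, restrict $S$ to them. Otherwise *skip* the point. After the last point, continue with the first remaining string.

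We have $\log(2/(1-\delta))\le1+2\delta$, so $|S|\ge2^\rho$ whenever a point is examined. By (12), the average of $(-1)^{\chi_{z_a}}$ over $S$ has conditional second moment at most $2^{-\rho}+K^{-2}$. A skip requires this average to exceed $\delta$ in absolute value. Given the past, its probability is therefore at most

$$p_0=(2^{-\rho}+K^{-2})/\delta^2 .$$

Let $J=\lfloor WL/\sqrt{\log K}\rfloor$. The probability of $J$ or more skips is at most $(enp_0/J)^J$. Write $u=G/(WL)$, so that $c\log K\le u\le Cd\le CK$. By (14),

$$enp_0/J=O\!\left(u\sqrt{\log K}\,(2^{-cu}+K^{-2})\right)\le K^{-c_1}$$

for some $c_1>0$.

Call $y$ *good* if some $v\in V$ satisfies $\chi_{z_a}(v_{j_a})=y_a$ at all but fewer than $J$ points. Averaging over $y$, we can fix the keys so that the fraction of labelings that are not good is at most $K^{-c_1J}$.

We now use random translates, as in (Lautemann, 1983). Let $t=\lfloor d/2\rfloor$, and draw $\beta^1,\dots,\beta^t$ independently and uniformly from $\{0,1\}^n$. The probability that some $y$ has no good translate $y\oplus\beta^i$ is at most $2^nK^{-c_1Jt}$. This is less than 1, because $n=O(WLd)$ while $Jt\log K$ has order $WLd\sqrt{\log K}$. Fix translates that work for every $y$.

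Encode point $a$ as the input

$$x_a=(a,\ j_a,\ z_a,\ \beta^1_a,\dots,\beta^t_a),$$

padded with zeros. These inputs are distinct, and they need $O(\log K)+t\le d$ bits.

Given any $y$, choose a good translate $y\oplus\beta^i$. Let $v$ be a list of answers that fits it outside a set $Z$ of fewer than $J$ points. By (Fredman, Komlós and Szemerédi, 1984), membership in $Z$ can be decided by a bounded number of arithmetic operations and look-ups in a table of $O(J)$ words of $O(\log n)$ bits. So there is a simple map that sends $x_a$ to

$$\big(j_a,\ z_a,\ \beta^i_a\oplus\mathbf 1[a\in Z]\big).$$

Lemma 3 gives a function in $F_{K'}$ that equals $y_a$ at every $x_a$. The points are shattered, and $h_{K'}\ge(1-7\delta)G$. This proves (7).

### 9.3 The deviation

We need a form of Shannon's random coding argument that uses only pairwise correlations.

**Lemma 4.** *For each $0<\delta<1/20$ there is $\delta'>0$ with the following property. Let $2^r$ functions $g$ take values $\pm1$ and satisfy $|Eg(x)g'(x)|\le\mu$ for every pair. If $r\ge1/\delta'$ and $r\mu\le\delta'$, then for every $n\ge1$,*

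$$E\max_g\sum_{i=1}^n\sigma_ig(x_i)\ge(1-3\delta)\,n\,\phi(r/n)-2\sqrt{n/\delta}.$$

*Proof.* Put $t=\phi((1-2\delta)r/n)$. Let $A$ be the set of sign vectors with sum at least $nt-\sqrt{n/\delta}$, and let $q$ be its uniform measure.

Under independent signs of mean $t$, the set $A$ has probability at least $1-\delta$, by Chebyshev's inequality. This law has relative entropy $nI(t)\le(1-2\delta)r$ with respect to the uniform one. The data processing inequality gives $(1-\delta)\log(1/q)-1\le(1-2\delta)r$. Hence $q\ge2^{-(1-\delta)r-2}$.

Two-function hypercontractivity (O'Donnell, 2014, chapters 9 and 10) states the following. If two uniform sign vectors consist of independent coordinate pairs with a common correlation of absolute value at most $\mu$, then both lie in $A$ with probability at most $q^{2/(1+\mu)}$. This is at most $q^{2-2\mu}$.

Let $Y$ count the functions $g$ with $(\sigma_ig(x_i))_i\in A$. Then

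$$P\{Y=0\}\le\frac{\operatorname{Var}Y}{(EY)^2}\le\frac1{2^rq}+q^{-2\mu}-1\le\delta$$

when $\delta'$ is small. When $Y=0$, bound the maximum below by the sum for one fixed $g$, whose expected absolute value is at most $\sqrt n$. The expected maximum is thus at least $(1-\delta)nt-2\sqrt{n/\delta}$. Now use (3). ∎

*Distributing the inputs.* Give probe $j$ a run of $s_j=\lfloor r_j/\rho\rfloor+1$ consecutive *slots*, and let $N=\sum_js_j$. Then

$$N=O(WL),\qquad \rho N\ge R,\qquad M/N\le2\delta .$$

The probe number increases by 0 or 1 from one slot to the next. For each group of $\lceil\log K\rceil$ consecutive slots, store the first probe number and the increments. This table has $O(WL/\log K)$ words of $O(\log K)$ bits. A small circuit recovers the probe of any slot from its word.

To select a slot and a key, we use the leftover hashing argument (Impagliazzo, Levin and Luby, 1989). Let $A$ be a random binary matrix with $a=\lceil\log(K^5L^2)\rceil+2\lceil3\log K\rceil$ rows, acting on inputs modulo 2. Two distinct inputs collide with probability $2^{-a}$. For a diffuse distribution it follows that

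$$E_A\sum_w\big(P\{Ax=w\}-2^{-a}\big)^2\le\sum_xP(x)^2\le K^{-30}L^{-4}.$$

Fix a matrix that meets this bound. Since $2^a\le8K^{11}L^2$, every value of $Ax$ has probability $(1+O(K^{-4}))2^{-a}$.

Use the last bits of $Ax$ as the key $z(x)$. Use the first $\lceil\log(K^5L^2)\rceil$ bits, read as an integer modulo $N$, as the slot. Let $j(x)$ be the probe of that slot, and let $b(x)=0$. This map is simple, so $F_{K'}$ contains $\chi_{z(x)}(v_{j(x)})$ for every $v\in V$.

Probe $j$ has probability $(1+o(1))s_j/N$. Conditionally on $j(x)=j$, two distinct answers give sign functions with correlation $O(K^{-2})$, by (12).

*Choosing the answers.* Let $n\ge G$, and condition on the probes of the $n$ sample points. Let $n_j$ now be the number of sample points with probe $j$. Descend the tree. If $r_j\ge\rho$, choose among $2^{r_j}$ continuations the one that maximizes the signed sum over these $n_j$ points. Otherwise choose the first continuation, which contributes zero in expectation.

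The available continuations depend only on earlier probes, so they are independent of the keys and signs at probe $j$. In the first case $\rho\le r_j\le K$, so Lemma 4 applies for large $K$.

Put $\bar n_j=ns_j/N$. By (3) and the monotonicity of $\phi$,

$$n_j\phi(r_j/n_j)\ge\min(1,n_j/\bar n_j)\,\bar n_j\phi(r_j/\bar n_j),$$

where the left side is read as zero if $n_j=0$. The variable $n_j$ is binomial with mean $(1+o(1))\bar n_j$, and $\bar n_j\ge G/N\to\infty$. So the expectation of the minimum is $1-o(1)$, uniformly in $j$.

Since $r_j\ge\rho(s_j-1)$ and $\rho N\ge R$, (3) also gives

$$\bar n_j\,\phi(r_j/\bar n_j)\ge n\,\frac{s_j-1}{N}\,\phi(R/n).$$

The right side vanishes when $r_j<\rho$. Summing over the probes and using $\sum_j\sqrt{n_j}\le\sqrt{Mn}$, we obtain

$$\mathcal R_n\ge(1-4\delta)(1-2\delta)\,\phi(R/n)-2\sqrt{M/(\delta n)}.$$

We have $M=o(G)$ and $\phi(G/n)\ge\sqrt{G/n}$. Hence (3), (4) and (13) give

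$$E\xi_l\ge(1-10\delta)\,\Phi(l/G)\qquad\text{whenever }2l\ge G.$$

For smaller $l$, monotonicity gives $E\xi_l\ge E\xi_{\lceil G/2\rceil}\ge1-11\delta$. Since $G\ge H_K$ and $\delta$ is arbitrary, (8) follows. ∎

## 10 Appendix 4. Proof of Theorem 3.

For part (i), the lower bound is (8) for the widths $\lfloor K/\lambda\rfloor$ and $K$, together with $h\le H$. The upper bound follows from (5), from (7) for the widths $K$ and $\lceil\lambda K\rceil$, and from (3).

For part (ii), put $g(s)=\ln H_{\lfloor s\rfloor}$. For large $s$ this function is nondecreasing, and $0\le g(s)\le C\ln s$ by Lemma 1. Fix $1<\lambda\le2$, and call $K$ a *jump* if

$$g(K)-g(K/\lambda)>\sqrt{\ln\lambda}.$$

Suppose $K$ is large and is not a jump. Theorem 2, (3) and (5) then place both $h_K/H_K$ and $E\xi_l/\Phi(l/H_K)$ between $(1-o(1))e^{-\sqrt{\ln\lambda}}$ and $1+o(1)$. So, for every $\lambda$ close enough to 1, (9) and (10) can fail only at jumps and at finitely many other widths.

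If $K$ is a large jump, then $g(s)-g(s/\lambda^2)>\sqrt{\ln\lambda}$ for all $s\in[K,K+1]$. For large integers $a<b$,

$$\int_a^b\big(g(s)-g(s/\lambda^2)\big)\frac{ds}{s}\le2\ln\lambda\,\big(g(b)-g(a/\lambda^2)\big).$$

Therefore

$$\sum_{\substack{a\le K<b\\ K\text{ a jump}}}\frac1{K+1}\le2\sqrt{\ln\lambda}\,\big(g(b)-g(a/\lambda^2)\big). \tag{15}$$

The set of widths at which (9) or (10) fails thus has upper logarithmic density at most $2C\sqrt{\ln\lambda}$. This set does not depend on $\lambda$. Letting $\lambda\to1$ shows that its logarithmic density is zero.

If $\psi$ is piecewise linear, then $h_{2K}=O(WL\log K)$ by (Bartlett et al., 2019). With (6) and (7), this shows that $H_K$ has order $WL\log K$. For $b=2a$, the last factor in (15) is then bounded independently of $a$ and $\lambda$. The jumps occupy a fraction $O(\sqrt{\ln\lambda})$ of every large dyadic interval, so the exceptional set has ordinary density zero. ∎
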